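# Detecting a Garbled Report from Unpaired Samples Takes $\tilde\Theta(K^{5/3})$ Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic oversight rests on the fact that post-processing a report cannot increase its mutual information with a peer's report. We determine how much data is needed to observe such a loss. Reports take $K$ values, and an auditor receives independent samples of (report, peer report) pairs under two conditions. One condition is obtained from the other by an unknown, memoryless post-processing of the report. For any fixed loss of at most $1/3$ nat, we prove that $K^{5/3}$ samples, up to logarithmic factors, are necessary and sufficient in the worst case for two tasks: telling a lossy strategy from a lossless one, and identifying which condition was manipulated. The lower bound applies to every auditor, including a Difference of Entropies score from any fixed language model, and holds even when the manipulation erases almost all the information. The matching auditor, which we do not claim is computationally efficient, uses polynomially fewer samples than the $\Theta(K^2/\log K)$ needed to estimate the loss.

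## 1. Introduction

Anonymous (n.d.) proposes to oversee language models by scoring their outputs with a Difference of Entropies (DoE) estimate of mutual information. An unmodified output should score above a manipulated one. The accompanying theory bounds how much information a histogram of $N$ samples can certify, which is about $2\ln N$ in the Shannon case, and derives a scaling law from this ceiling.

The application, however, asks for a comparison between two conditions. A ceiling on certified values does not determine the cost of that comparison. The auditor need not learn either value, and the ceiling says nothing when both values are below one bit. We therefore study the comparison directly, in the same strategy model and with independent samples from the two conditions.

- **A lower bound for all auditors.** With $cK^{5/3}/\ln^{20}K$ samples, a strategy that reduces about half a bit of information to $o(1)$ can be indistinguishable from a lossless rewording. The auditor cannot even tell which condition was manipulated.
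- **A matching upper bound.** For a fixed loss, $O(K^{5/3}\ln^4K)$ samples suffice for both tasks.
- **A two-sided scaling law.** For a fixed loss of at most $1/3$ nat, reports of length $M$ bits can be audited up to $M=\frac35\log_2N\pm O(\log\log N)$, and in the worst case no further. Estimating the loss is possible only up to $M\approx\frac12\log_2N$.

## 2. Background and Related Work

**Information Elicitation Mechanisms:** Mutual information payments are truthful by the data-processing inequality (Kong & Schoenebeck, 2019). The underlying order on reports is garbling (Blackwell, 1953). Kong (2026) and Aznag et al. (2026) study how many tasks make a payment truthful in expectation. Our question is how many make a deviation visible.

**Measuring Mutual Information:** McAllester & Stratos (2020) introduced DoE and the logarithmic ceiling. Anonymous (n.d.) and Robertson & Koyejo (2026) give versions for $f$-mutual information. Estimating entropy on $d$ symbols to small constant error takes $\Theta(d/\log d)$ samples (Valiant & Valiant, 2011; Wu & Yang, 2016). Since the marginal entropies are cheaper than the joint entropy, mutual information takes $\Theta(K^2/\log K)$ samples. So does the loss under an unknown strategy, because the strategy may be constant.

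**Distribution Testing:** Testing independence against a constant amount of mutual information takes $\tilde\Theta(K)$ samples (see Seyfried et al., 2025). This is the constant-strategy case of our detection problem. Testing equality of two distributions on $K^2$ cells takes $\Theta(K^{4/3})$ samples (Batu et al., 2013; Chan et al., 2014). Closest to our question, Canonne et al. (2026) test equality against an entropy gap. Their null hypothesis allows no rewording. Canonne & Wimmer (2021) study relabelings of a known distribution.

**Contribution:** The best bounds we know to follow from earlier work for detection are $\tilde\Omega(K)$ and $O(K^2/\log K)$. We close this gap up to logarithms. We borrow the use of heavy cells as camouflage (Batu et al., 2013), the construction of moment-matching priors by duality (Wu & Yang, 2016; Canonne et al., 2022), and the reweighting and splitting used in closeness testing (Chan et al., 2014; Diakonikolas & Kane, 2016). The new ingredient in the lower bound is a cascade of lossless splittings that imitates a lossy strategy. In the upper bound, it is the use of the Brier score to control all strategies at once.

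## 3. Auditing Information Elicitation Mechanisms

### 3.1. Notation and Setting

An agent and a peer report symbols in $[K]$. We view their joint law $p$ as a table with one row for each of the agent's reports, and write $I(p)$ for its mutual information in nats. A strategy is a channel $\theta$, acting by
$$(\theta p)(x',y)=\sum_x\theta(x'\mid x)\,p(x,y).$$
Write $p\succeq q$ if $q=\theta p$ for some $\theta$. We use the same notation for unnormalized tables. For a vector $g$, let $|g|$ be its $\ell_1$ norm and let $\bar g=g/|g|$, with $\bar 0=0$.

### 3.2. Audit Definition

We distinguish three classes of pairs $(p,q)$:

- $\mathsf{Same}$: $p\succeq q$ and $q\succeq p$.
- $\mathsf{Worse}_\varepsilon$: $p\succeq q$ and $I(p)-I(q)\ge\varepsilon$.
- $\mathsf{Better}_\varepsilon$: $q\succeq p$ and $I(q)-I(p)\ge\varepsilon$.

The first class includes renaming reports and replacing a report by a random synonym. *Detection* is the task of distinguishing $\mathsf{Worse}_\varepsilon$ from $\mathsf{Same}$. *Ranking* is the task of distinguishing $\mathsf{Worse}_\varepsilon$ from $\mathsf{Better}_\varepsilon$. An auditor is any randomized function of the samples. It solves a task if it is correct with probability at least $2/3$ on every pair in the two classes.

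### 3.3. Auditing from Data

Let $C_1$ be a large absolute constant and set
$$\ell=30\ln K,\qquad L=C_1\varepsilon^{-1}\ln K,\qquad k=K^{2/3}(L^2\ell)^{4/3}.$$
For fixed $\varepsilon$ and large $K$ we have $k\le K$. For a nonnegative table $a$ and a count table $n$, define the Brier score and its estimate by
$$\mathrm{Br}(a)=\sum_x|a_x|\,\|\bar a_x\|_2^2,\qquad \widehat{\mathrm{Br}}(n)=\sum_{x:\,|n_x|\ge2}\frac{\sum_yn_{xy}(n_{xy}-1)}{|n_x|-1}.$$
Our auditor has four steps.

1. **Split heavy rows.** Estimate the row probabilities $\hat p_x$ from $\lceil K\ell\rceil$ samples. Split row $x$ uniformly into $1+\lfloor K\hat p_x\rfloor$ rows. Do the same for $q$. The split laws, still called $p$ and $q$, have at most $2K$ rows each.

2. **Sample.** Put $a=Kkp$ and $b=Kkq$, and stack them into one table $c$. Draw independent count tables $n^{(0)},n^{(1)},n^{(2)}$ with independent $\mathrm{Poisson}(c_{iy})$ entries. For each row $x$ of $a$, put
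$$\omega_{xy}=n^{(0)}_{xy}+\ell,\qquad\langle f,g\rangle_x=\sum_y f_yg_y/\omega_{xy},\qquad \|g\|_x^2=\langle g,g\rangle_x.$$

3. **Form a confidence set.** A *candidate* $c'=(a',b')$ is a pair of nonnegative tables of the same shapes, each with total $Kk$ and row sums at most $2k$. It *fits* if the following hold.

   **(F1)** For all $i,y$ and $r\in\{0,2\}$, we have $\frac12(c'_{iy}+\ell)\le n^{(r)}_{iy}+\ell\le2(c'_{iy}+\ell)$ and $|n^{(2)}_i|\le4k$.

   **(F2)** For all $x,i,j$ and both choices $(r,g)=(1,n_j^{(2)})$ and $(r,g)=(2,c'_j)$,
$$\big|\langle n_i^{(r)}-c'_i,\,g\rangle_x\big|\le\ell\Big(\sum_y(c'_{iy}+1)\,g_y^2/\omega_{xy}^2\Big)^{1/2}.$$

   **(F3)** $\mathrm{Br}(a')$ and $\mathrm{Br}(b')$ are within $22K$ of $\widehat{\mathrm{Br}}$ of the corresponding parts of $n^{(1)}$.

4. **Decide.** Accept if some fitting candidate has $b'\succeq a'$. Otherwise reject.

## 4. Theoretical Analysis

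### 4.1. Basic Results

All results use two assumptions.

**Assumption 4.1.** Tasks are i.i.d., and a strategy is one channel applied independently to each task.

**Assumption 4.2.** The auditor receives $N$ samples from $p$ and, independently, $N$ samples from $q$.

One auditor then solves both detection and ranking.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1]$. For all sufficiently large $K$, there is an auditor with $N=O(\varepsilon^{-8/3}K^{5/3}\ln^4K)$ that accepts with probability at least $0.9$ whenever $q\succeq p$, and rejects with probability at least $0.9$ on $\mathsf{Worse}_\varepsilon$.*

The proof is in Appendix A.1. If the data fit a garbling in each direction, then neither garbling changes the Brier score much. This prevents a strategy from overfitting the sampling noise.

### 4.2. Limitations of Sample-Based Auditing

Our main result shows that the exponent is optimal.

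**Theorem 4.4.** *Let $D=\lceil10\log_2K\rceil$ and $N\le K^{5/3}/D^{20}$. For all sufficiently large $K$, there are three priors, supported on $\mathsf{Same}$, $\mathsf{Worse}_{1/3}$ and $\mathsf{Better}_{1/3}$, under which the laws of the samples are pairwise within $o(1)$ in total variation. Under the last two priors, the unmodified law has mutual information $\frac12\ln2+o(1)$ and the manipulated law has mutual information $o(1)$.*

Every auditor therefore has worst-case success probability at most $\frac12+o(1)$ on each task. Section 5 gives the construction and Appendix A.2 the proof.

### 4.3. Scaling Law and Implementability

Taking $K=2^M$ in the two theorems, and padding small alphabets, gives the following.

**Corollary 4.5.** *Fix $\varepsilon\in(0,1/3]$. There is a constant $C$ such that, for large $N$, detection and ranking of $M$-bit reports are both solvable if $M\le\frac35\log_2N-C\ln\ln N$. Neither is solvable if $M\ge\frac35\log_2N+C\ln\ln N$.*

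A language model chosen before the instance is part of the auditor, so the lower bound covers DoE with any such model. It also covers training on samples from $p$ and $q$, provided they are counted in $N$. To beat the threshold, a model must bring other knowledge of the task distribution.

## 5. The Hard Instances

### 5.1. Blocks and Setup

With $D$ as in Theorem 4.4, set
$$s=D^4,\quad\zeta=D^{-5},\quad\lambda=K^{-1/3}D^{-13},\quad\alpha=\lambda D^{-2},\quad\beta=D^{18}\lambda^2.$$
Then $2^{-D}\le K^{-10}$ and $K\beta^2/\alpha\le1$.

An instance is assembled from *blocks*. A block is a pair of tables of Poisson rates, with $K$ columns and row sets $\mathcal A$ and $\mathcal B$. Each row has a level.

- $\mathcal A$ has two *parents* at level $0$. At each level $1,\dots,D-1$ it has $D$ parents and $D$ *fillers*.
- $\mathcal B$ consists of their *children*. A parent at level $j$ has $s$ children at level $j+1$. A filler has one child at its own level.

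A row $i$ at level $j$ has weight $w_i=s^{-j}$. Both row sets have total weight $W=2+O(D^{-3})$. Also $|\mathcal A|\le2D^2$ and $|\mathcal A|+|\mathcal B|\le D^7$. A *group* is the set of rows of one table at one level in $\{1,\dots,D-1\}$.

**Lossy block.** Let $e_i=+1$ and $e_i=-1$ on the two level-$0$ rows, and $e_i=0$ elsewhere. Independently for each column $y$, draw a fair sign $\sigma_y$. With probability $\alpha$ the column has rates $w_i$. Otherwise it has rates $\lambda w_i(1+\sigma_ye_i)$. The second table is a garbling of the first: discard the report and output $i\in\mathcal B$ with probability $w_i/W$.

**Lossless block.** This block has a parameter $\xi\in[0,1]^{\mathcal A\cup\{+,-\}}$. It uses two probability measures $\nu_\pm$ on $[0,1]^2$, which are fixed in Appendix A.2. Give row $i\in\mathcal A$ the *tilt*
$$z_i=\xi_i/(D\sqrt{w_i}),\tag{1}$$
and let its children inherit that tilt. Independently for each column, draw a pair $(h,u)$. The pair is $(1,0)$ with probability $\alpha$, is drawn from $\nu_\pm$ with probability $\beta\xi_\pm$, and is $(\lambda,0)$ otherwise. The column has rates $w_i(h+uz_i)$. Finally, shuffle the rows of each group uniformly and independently.

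Replacing a report by a random child turns the first table into the second, and merging children undoes this. The two tables are therefore garblings of each other.

### 5.2. Analysis

The proof shows that the counts from a lossy block nearly have the law of a signed mixture of lossless blocks, with very little negative weight. After shuffling, the law of the counts depends on the tilts essentially only through the first $D$ power sums in each group. The fillers at each level cancel the power sums inherited from the level above. The parents at that level cancel the fillers and pass the discrepancy further down. At level $D$ the rows are too light to be sampled. This cancellation needs complex tilts, and polynomial extrapolation converts them into a signed mixture of valid ones.

## 6. Conclusions and Limitations

With unpaired samples, the worst-case cost of noticing a small constant loss of information is $\tilde\Theta(K^{5/3})$. This lies strictly between the costs of testing equality and of estimating the loss.

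We have not optimized the logarithmic factors or the dependence on $\varepsilon$. The auditor searches over a confidence set, and we give no polynomial-time implementation. The upper bound assumes that the manipulation is a garbling, which can fail if an agent regenerates its output from the source. The lower bound does not cover an auditor who sees the same report before and after manipulation. We also make no claim that natural language realizes the hard instances.

## References

Anonymous. Implementability of information elicitation mechanisms with pre-trained language models. ICML submission, n.d.

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

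Canonne, C. L. and Wimmer, K. Identity testing under label mismatch. arXiv:2105.01856, 2021.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.

Canonne, C. L., Pote, Y., Scarlett, J., and Yang, J. Q. Entropy equivalence testing. arXiv:2605.23225, 2026.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

Kong, Y. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

Kong, Y. and Schoenebeck, G. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 2019.

McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

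Robertson, Z. and Koyejo, S. Let's measure information step-by-step: AI-based evaluation beyond vibes. *TMLR*, 2026.

Seyfried, J., Sen, S., and Tomamichel, M. Testing (conditional) mutual information. *COLT*, 2025.

Valiant, G. and Valiant, P. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A. Omitted Proofs

Implied constants are absolute, and $K$ is large. Let $h_2$ denote binary entropy. Suppose two joint laws have at most $2K$ rows and columns and are within $\tau\le\frac12$ in total variation. A maximal coupling and Fano's inequality, applied to each of the three entropies, give
$$|I(p)-I(p')|\le4\tau\ln(2K)+3h_2(\tau).\tag{2}$$

### A.1. Proof of Theorem 4.3

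We analyze the auditor of Section 3.3. Splitting rows is reversible, so it preserves $I$ and $\succeq$. Step 2 needs more than $4Kk$ samples from either law with probability $o(1)$, in which case the auditor answers arbitrarily. This gives the stated sample size.

**Lemma A.1.** *With probability at least $0.98-o(1)$, the true table $c$ is a candidate and fits.*

*Proof.* By a Chernoff bound, with probability $1-o(1)$ every original row of mass above $2/K$ has an empirical frequency of at least half its mass. All split rows then have mass at most $2/K$, so $c$ is a candidate.

Bernstein's inequality for Poisson variables gives
$$\Pr\big[|n_{iy}^{(r)}-c_{iy}|>(c_{iy}+\ell)/2\big]\le2e^{-\ell/10},\qquad \Pr\big[|n_i^{(2)}|>4k\big]\le e^{-\Omega(k)}.$$
A union bound gives (F1) with probability $1-o(1)$.

For (F2), condition on the two count tables other than $n^{(r)}$. The inner product is then a centered linear form in independent Poisson variables. The square root in (F2) bounds both its standard deviation and its largest coefficient. Each of the $O(K^3)$ conditions thus fails with probability at most $2e^{-\ell}$.

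For (F3), a row of total rate $m$ contributes $(m-me^{-m})\|\bar c_i\|_2^2$ to the mean of $\widehat{\mathrm{Br}}$. The bias for each table is therefore at most $2K$. A row with $t\ge1$ counts contributes some $f\in[0,t]$. Adding one count in column $y$ changes this by $(2n_{iy}-f)/t\in[-1,2]$, and adding one to an empty row changes nothing. The Poisson Poincaré inequality bounds the variance by the sum, over cells, of the rate times the expected squared change. Hence the variance is at most $4Kk\le4K^2$. By Chebyshev's inequality, each half of (F3) fails with probability at most $0.01$. □

*Proof of Theorem 4.3.* Work on the event of Lemma A.1. If $q\succeq p$, the true table makes the auditor accept.

Now suppose that $p\succeq q$ and that the auditor accepts. We show that $I(p)-I(q)<\varepsilon$. There is a fitting candidate $c'=(a',b')$ and a channel $\rho$ with $a'_x=\sum_z\rho_{xz}b'_z$, where $\sum_x\rho_{xz}=1$.

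**Step 1: most rows are good.** Define
$$V_x=\sum_z\rho_{xz}|b'_z|\,\|\bar b'_z-\bar a'_x\|_2^2,\qquad T_x=1+\sum_z\rho_{xz}.$$
Expanding the square gives $\sum_xV_x=\mathrm{Br}(b')-\mathrm{Br}(a')$. The same identity for the true garbling gives $\mathrm{Br}(b)\le\mathrm{Br}(a)$. Both $c$ and $c'$ satisfy (F3), so $\sum_xV_x\le88K$. Also $\sum_xT_x\le4K$.

Call $x$ *good* if $V_x\le L$ and $T_x\le L$. At most $92K/L$ rows are not good.

Fix a good row $x$. Define coefficients on the stacked rows by $t_x=-1$, by $t_z=\rho_{xz}$ on the second table, and by zero elsewhere. Then $\sum_i|t_i|\le L$ and $\sum_it_ic'_i=0$.

**Step 2: two estimates.** Let $\tilde c$ be either $c$ or $c'$. By (F1), $\tilde c_{iy}+\ell\le4(c'_{iy}+\ell)$ and $a'_{xy}\le2\omega_{xy}$. Therefore
$$\sum_i|t_i|(\tilde c_{iy}+1)\le8a'_{xy}+4L\ell\le20L\,\omega_{xy}.\tag{3}$$

Next, $\|a'_x\|_x^2\le2|a'_x|\le4k$ and $\|\cdot\|_x\le\|\cdot\|_2$. The triangle inequality and Cauchy–Schwarz give
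$$\sum_j|t_j|\,\|c'_j\|_x\le2\|a'_x\|_x+\sum_z\rho_{xz}|b'_z|\,\|\bar b'_z-\bar a'_x\|_2\le4\sqrt k+\sqrt{2kV_x}.$$
Let $g_j$ be any of $c_j$, $c'_j$ and $n_j^{(2)}$. By (F1), each entry satisfies $g_{jy}\le8c'_{jy}$ or $g_{jy}\le8\ell$. Since $|g_j|\le4k$, it follows that $\|g_j\|_x^2\le64\|c'_j\|_x^2+32k$. Hence
$$\sum_j|t_j|\,\|g_j\|_x=O(L\sqrt k).\tag{4}$$

**Step 3: transfer to the true table.** Put $\hat d_r=\sum_it_in_i^{(r)}$ and $\tilde d=\sum_it_i\tilde c_i$. Then
$$\langle\hat d_1,\hat d_2\rangle_x-\|\tilde d\|_x^2=\langle\hat d_1-\tilde d,\hat d_2\rangle_x+\langle\hat d_2-\tilde d,\tilde d\rangle_x.$$
Expand the terms on the right and apply (F2) for $\tilde c$. By Cauchy–Schwarz in $i$, followed by (3) and (4), each term has absolute value at most
$$\ell\sum_j|t_j|\Big(L\sum_y\sum_i|t_i|(\tilde c_{iy}+1)\frac{g_{jy}^2}{\omega_{xy}^2}\Big)^{1/2}\le\sqrt{20}\,L\ell\sum_j|t_j|\,\|g_j\|_x=O(L^2\ell\sqrt k).$$
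For $\tilde c=c'$ we have $\tilde d=0$. For $\tilde c=c$ we have $\tilde d=d:=(\rho b-a)_x$. Comparing the two cases gives $\|d\|_x^2=O(L^2\ell\sqrt k)$.

By (F1), $\sum_y\omega_{xy}\le4k+2K\ell=O(K\ell)$. Cauchy–Schwarz and the choice of $k$ now give
$$|d|=O(L\ell K^{1/2}k^{1/4})=O(k/L).$$

**Step 4: sum over rows.** The total variation distance between $p$ and $\rho q$ is $(Kk)^{-1}\sum_{x,y}\big((a-\rho b)_{xy}\big)_+$. Each good row contributes $O(k/L)$ to the sum, and each other row contributes at most $2k$. The distance is thus $O(1/L)$. By (2) and data processing,
$$I(p)\le I(\rho q)+O(\varepsilon/C_1)+o(1)<I(q)+\varepsilon.\qquad\square$$

### A.2. Proof of Theorem 4.4

We begin with two lemmas about polynomials.

**Lemma A.2.** *If $|m_l|\le R^l$ for $1\le l\le D$, there are $z_1,\dots,z_D\in\mathbb C$ of modulus at most $2R$ with $\sum_iz_i^l=m_l$ for $1\le l\le D$.*

*Proof.* Write $\exp(-\sum_{l\le D}m_lt^l/l)=\sum_l\gamma_lt^l$. Comparison with $(1-Rt)^{-1}$ gives $|\gamma_l|\le R^l$. Let the $z_i$ be the roots of $\sum_{l=0}^D\gamma_lz^{D-l}$. When $|z|>2R$ the leading term exceeds the sum of the others in modulus, so $|z_i|\le2R$. Taking logarithms in $\prod_i(1-z_it)=\sum_{l\le D}\gamma_lt^l$ gives the power sums. □

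**Lemma A.3.** *Let $P$ have total degree at most $D$, with $|P|\le1$ on $[0,1]^d$. For $x\in[0,1]^d$ and $v\in\mathbb C^d$, we have $|\partial_v^jP(x)|\le(8D^2\|v\|_\infty)^j$.*

*Proof.* Markov's polynomial inequality states that $\max_{[0,1]}|g'|\le2D^2\max_{[0,1]}|g|$ when $\deg g\le D$. It extends to complex coefficients by taking real parts of rotations of $g$. For real $v$ with $\|v\|_\infty\le1$, apply it on the segments from $x$ to $(\mathbf 1+v)/2$ and to $(\mathbf 1-v)/2$. Subtracting gives $|\partial_vP(x)|\le4D^2$. For complex $v$, treat the real and imaginary parts separately. Then iterate. □

We use two standard facts alongside these lemmas.

- **Representation.** By the Hahn–Banach and Riesz theorems, a real linear functional on the real polynomials of degree at most $D$ is integration against a signed measure on $[0,1]^d$. The total variation norm of the measure equals the norm of the functional.
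- **Truncation.** If an entire function is bounded by $C$ on $\{\|z\|_\infty\le2\}$, then its Taylor polynomial of total degree $D$ is within $C2^{-D}$ of it on $\{\|z\|_\infty\le1\}$. This is Cauchy's estimate on each complex line through $0$, so it does not depend on the dimension.

**Choice of $\nu_\pm$.** Consider the functional
$$\Lambda P=(1-\alpha)\Big[\tfrac12P(\lambda,\lambda/\zeta)+\tfrac12P(\lambda,-\lambda/\zeta)-P(\lambda,0)\Big].$$
Expand at $(\lambda,0)$ and apply Lemma A.3. On polynomials of degree at most $D$, the norm of $\Lambda$ is at most $\cosh(8D^7\lambda)-1\le64\beta D^{-4}$. Write its representing measure as $\beta(v_+^*\nu_++v_-^*\nu_-)$, where $\nu_\pm$ are probability measures on $[0,1]^2$ and $|v^*_\pm|\le64D^{-4}$. Since $\Lambda$ annihilates constants, $v_+^*+v_-^*=0$.

Let $\mathcal L$ and $\mathcal L_\xi$ be the laws of the Poisson counts in the lossy and lossless blocks. In both, we omit the level-$D$ rows and average over the random rates.

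**Lemma A.4.** *There is a signed measure $\mu$ on the parameter cube, with total mass $1$ and negative part of mass $O(D^{-2})$, such that*
$$\Big\|\mathcal L-\int\mathcal L_\xi\,d\mu(\xi)\Big\|_1=O(K2^{-D}).$$

*Proof.* All these laws are invariant under shuffling within groups. It therefore suffices to compare their integrals against a shuffle-invariant real function $\psi$ with $|\psi|\le1$. The measure $\mu$ will not depend on $\psi$.

**Step 1: extend to complex parameters.** For a complex vector $a$, let $\mathrm{Poi}(a)(n)=\prod_ie^{-a_i}a_i^{n_i}/n_i!$. This complex measure has total mass $1$ and $\ell_1$ norm at most $e^{2|a|}$. With vector products taken entrywise, define
$$Q=\alpha\,\mathrm{Poi}(w)+(1-\alpha)\,\mathrm{Poi}(\lambda w),$$
$$E_{z,v}=\beta\sum_\pm v_\pm\int\big[\mathrm{Poi}(w(h+uz))-\mathrm{Poi}(\lambda w)\big]\,d\nu_\pm(h,u),$$
$$F(z,v)=\int\psi\,d(Q+E_{z,v})^{\otimes K}.$$
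Here every row has its own complex tilt. The series defining $F$ converges locally uniformly, so $F$ is entire. It is symmetric in the tilts of each group.

Put $\Phi(\xi)=F(z(\xi),(\xi_+,\xi_-))$, where $z(\xi)$ is given by (1) and inheritance. On the real parameter cube, $\Phi(\xi)=\int\psi\,d\mathcal L_\xi$.

We claim that
$$F(z,v)=O(1)\quad\text{whenever}\quad\sum_iw_i|z_i|^2\le16\ \text{ and }\ \|v\|_\infty\le2.\tag{5}$$
Direct summation gives
$$\sum_n\frac{|\mathrm{Poi}(a)(n)|^2}{\mathrm{Poi}(w)(n)}=\exp\Big(\sum_i\frac{|a_i-w_i|^2}{w_i}\Big).$$
For $a=w(h+uz)$ with $(h,u)\in[0,1]^2$, the exponent is at most $4W+32$. Since $Q\ge\alpha\,\mathrm{Poi}(w)$, Minkowski's inequality gives $\sum_n|E_{z,v}(n)|^2/Q(n)=O(\beta^2/\alpha)$. The measure $E_{z,v}$ has total mass zero, so Cauchy–Schwarz yields
$$|F(z,v)|^2\le\Big(\sum_n\frac{|Q(n)+E_{z,v}(n)|^2}{Q(n)}\Big)^K=\big(1+O(\beta^2/\alpha)\big)^K=O(1).$$
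This proves (5).

If $\|\xi\|_\infty\le2$, then $\sum_iw_i|z_i(\xi)|^2\le2|\mathcal A|\cdot4/D^2\le16$. Hence $\Phi=O(1)$ on that complex polydisc.

**Step 2: represent the lossy block.** Put $z^0=\zeta e$. For a real function $\varphi$ of one column's counts with $|\varphi|\le1$, let
$$f(h,u)=\int\varphi\,d\,\mathrm{Poi}(w(h+uz^0)).$$
This function is entire and is $O(1)$ for $|h|,|u|\le2$. The mean of $\varphi$ in a lossy column is $\int\varphi\,dQ+\Lambda f$. Because $v_+^*+v_-^*=0$, its integral against $Q+E_{z^0,v^*}$ is $\int\varphi\,dQ+\beta\sum_\pm v_\pm^*\int f\,d\nu_\pm$.

The two expressions agree when $f$ is replaced by its degree-$D$ Taylor polynomial. By truncation, the two column measures are within $O(2^{-D})$ in $\ell_1$. Expanding the $K$-fold product gives
$$\Big|\int\psi\,d\mathcal L-F(z^0,v^*)\Big|\le\big(1+O(2^{-D})\big)^K-1=O(K2^{-D}).\tag{6}$$

**Step 3: build the cascade.** We choose complex tilts $z^*$ that obey inheritance. Give the level-$0$ parents the same tilts $\pm\zeta$ as in $z^0$, and put $m_l=\zeta^l+(-\zeta)^l$. Since $m_1=0$, we have $|s^jm_l|\le(2s^{j/2}\zeta)^l$ for all $l\ge1$.

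For each level $1\le j<D$, Lemma A.2 supplies parent tilts with power sums $s^jm_l$ and filler tilts with power sums $-s^jm_l$, for $1\le l\le D$. All these tilts have modulus at most $4s^{j/2}\zeta$. Thus $z^*=z(\xi^*)$ with $|\xi_i^*|\le4D^{-4}$ for $i\in\mathcal A$. Set $\xi^*_\pm=v^*_\pm$.

At level $j$, the $l$-th power sum in $\mathcal A$ is $s^jm_l-s^jm_l=0$. In $\mathcal B$ it is $s\cdot s^{j-1}m_l-s^jm_l=0$. So $z^*$ and $z^0$ have the same first $D$ power sums in every group.

Consider a homogeneous Taylor term of $F(\cdot,v^*)$ of degree at most $D$. By symmetry, it is a polynomial in these power sums and the two level-$0$ tilts. Therefore
$$t\mapsto F(tz^*,v^*)-F(tz^0,v^*)$$
has no Taylor terms of degree at most $D$. By (5), it is $O(1)$ for $|t|\le2$. Truncation gives
$$|\Phi(\xi^*)-F(z^0,v^*)|=O(2^{-D}).\tag{7}$$

**Step 4: return to real parameters.** We have $\|\xi^*\|_\infty\le64D^{-4}$. By Lemma A.3 at $x=0$, the functional $P\mapsto\operatorname{Re}P(\xi^*)-P(0)$ has norm at most $e^{512/D^2}-1=O(D^{-2})$. Let $\mu$ be its representing measure plus the point mass at $0$. Then $\mu$ has total mass $1$ and negative part of mass $O(D^{-2})$.

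The Taylor coefficients of $\Phi$ are real, so truncation gives $\operatorname{Re}\Phi(\xi^*)=\int\Phi\,d\mu+O(2^{-D})$. Together with (6) and (7), this proves the lemma. □

*Proof of Theorem 4.4.* Write the Jordan decomposition $\mu=\mu_+-\mu_-$, and let $\eta=O(D^{-2})$ be the mass of $\mu_-$. Define two priors on blocks:

- $\Pi_0$ draws a lossless block with parameter from $\mu_+/(1+\eta)$.
- $\Pi_1$ draws a lossy block with probability $1/(1+\eta)$. Otherwise it draws a lossless block with parameter from $\mu_-/\eta$.

By Lemma A.4, their count laws outside level $D$ are within $O(K2^{-D})$.

**Assembly.** Let $G=\lfloor K/D^7\rfloor$. Build rate tables $a$ and $b$ by stacking $2G$ independent blocks. The $G$ *forward* blocks send their first table to $a$ and their second to $b$. The $G$ *mirror* blocks do the opposite. The tables $a$ and $b$ have equal totals and at most $K$ rows. Pad them with zero rows and normalize to obtain $p$ and $q$.

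We use three priors. The stated relations hold block by block, and hence for the whole tables.

| Forward blocks | Mirror blocks | Relation |
|---|---|---|
| $\Pi_0$ | $\Pi_0$ | $p\succeq q$ and $q\succeq p$ |
| $\Pi_1$ | $\Pi_0$ | $p\succeq q$ |
| $\Pi_0$ | $\Pi_1$ | $q\succeq p$ |

Every level-$D$ cell has rate at most $s^{-D}(1+s^{D/2})\le2^{-D}$. All these cells are therefore empty with probability $1-O(K^22^{-D})$. Summing over blocks, the three laws of the full count tables are within $O(K^22^{-D})=o(1)$.

**Information.** Compare each block with a reference block. The reference rates are $\lambda w_i$ for a draw from $\Pi_0$. They are $\lambda w_i(1+\sigma_ye_i)$ for a draw from $\Pi_1$, using fresh fair signs if the draw was lossless.

For real parameters, (1) gives $\sum_iw_i(1+z_i)=O(1)$. So the expected $\ell_1$ distance from the reference, per block and column, is $O(\alpha+\beta+\eta\lambda)=O(\lambda D^{-2})$. By Markov's inequality, with probability $1-o(1)$ both $a$ and $b$ are within $D^{-3/2}GK\lambda$ of their reference tables. Each reference table has total $2GK\lambda W$. On this event, (2) shows that $I(p)$ and $I(q)$ are within $o(1)$ of the reference values.

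Under the second prior, all columns of the reference for $b$ are equal, so its mutual information is zero. In the reference for $a$, the columns have equal sums, and only the level-$0$ rows of forward blocks vary with the column. Its mutual information is
$$\frac1{GW}\sum_{g=1}^Gh_2(\pi_g),$$
where $\pi_g$ is the fraction of positive signs in forward block $g$. By Hoeffding's inequality, every $\pi_g$ is within $K^{-1/3}$ of $\frac12$ with probability $1-o(1)$. Hence $I(p)=\frac12\ln2+o(1)$ and $I(q)=o(1)$. Since $\frac12\ln2>\frac13$, the pair lies in $\mathsf{Worse}_{1/3}$. The third prior is symmetric.

**Fixed sample size.** Condition each prior on the high-probability events above. This changes the count laws by $o(1)$ and places each prior on its required class. Each table now has total rate at least $3GK\lambda\ge2K^{5/3}/D^{20}$, so it contains at least $N$ counts with probability $1-o(1)$.

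Order the counts of each table at random and keep the first $N$. Given the rates, and given that there are enough counts, this produces independent i.i.d. samples from $p$ and $q$. The procedure is the same under all three priors, so it cannot increase total variation distance. The three sample laws are therefore within $o(1)$ of one another. □
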